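# Lifetime of the mean-field theory at a stable state of stochastic neural networks: exponential times for all circulant connectivity matrices and an example of failure in linear time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how long the mean-field theory describes a non-linear network of rate neurons. Every neuron has $M$ incoming connections of equal weight, the noises are independent, and the initial potentials are drawn independently from a stable stationary state of the mean-field equation. The noise need not be small, and other stable states may exist.

We prove that if the connectivity matrix is circulant, or more generally comes from a Cayley graph of an abelian group, then with high probability a given neuron follows the mean-field dynamics for a time between $e^{cM}$ and $e^{CM}$. Up to time $e^{cM}$ all pairwise correlations are $O(1/M)$. The constants depend neither on the number of neurons nor on the choice of the connections. The proof rests on a new bound for threshold growth in abelian groups, obtained with tools of additive combinatorics.

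For an arbitrary graph the same accuracy holds up to a time of order $M$, and this order cannot be improved. For suitable excitatory parameters we construct non-abelian Cayley graphs on which the stable state is lost in time $O(M)$, and on which groups of $M/3$ neurons become almost perfectly correlated.

## 1 Introduction

A large neural network is usually understood by replacing the input of each neuron with its average. The neurons then become independent, and a stable state of the averaged equation is read as a persistent state of the network. It is therefore important to know how long such a state persists, and which features of the wiring determine this time.

Fasoli and Faugeras [1] studied the effect of the wiring through a perturbative expansion in the noise. They found that decorrelation is governed mainly by the number $M$ of incoming connections, rather than by the number $N$ of neurons. They also found that correlations approach $1$ when the stationary state loses its stability, and called this *stochastic synchronization*. Their explicit regular networks are the circulant and block circulant ones, circular ladders, tori and hypercubes. All of these are Cayley graphs of abelian groups, whose spectra are easy to compute. We ask how far in time the control by $M$ alone extends for the exact equations. The answer turns out to depend on commutativity.

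For general graphs of large degree, the mean-field approximation is known on bounded or logarithmic time intervals [2], with sharp rates in [3]. The estimates that are uniform in time [3, 4] need weak coupling, which excludes the coexistence of stable states. Local stability gives exponentially long times for all-to-all interactions [5, 6]. It also gives times $e^{o(N)}$ for oscillators on graphs close to the complete graph in cut norm [7], and polynomial times for Hawkes processes on random graphs [8]. To our knowledge, no earlier result derives from local stability an exponential lifetime that is uniform over all circulant networks of given degree.

The obstacle is nucleation and growth, familiar from the Ising model [9]. A large fluctuation of the input of a neuron has probability $e^{-cM}$, but in a very large network it happens somewhere at once, and its effect may spread. On a lattice of fixed dimension one can count the places from which it could arrive. In a general circulant network there can be $\binom{n+M}{M}$ neurons within $n$ connections of a given one, so this count fails when $n$ is of order $M$.

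In Section 2 we describe the model and the stability hypothesis, which is assumed throughout. In Section 3 we dominate the loss of the mean-field state by a threshold growth process. In Section 4 we bound the correlations and show that every network of in-degree $M$ follows the mean-field theory up to time $cM$. Section 5 contains the main result, Theorem 5.1: on every abelian Cayley graph the lifetime is exponential in $M$. In Section 6 we show, for suitable parameters, that on some non-abelian Cayley graphs it is only linear. Two combinatorial lemmas are proved in the appendices.

## 2 Description of the model

### 2.1 The system of equations

There are $N$ neurons, and each neuron $x$ receives connections from a set $\Gamma(x)$ of $M$ other neurons. We write $Pf(x)=M^{-1}\sum_{y\in\Gamma(x)}f_y$. The rate model of [1], with time constant and maximal rate normalized to $1$, is

$$dV_x=\big[-V_x+\Lambda\,P[S(V)](x)+I\big]dt+\sigma\,dB_x,\qquad S(v)=\frac1{1+e^{-\lambda(v-V_T)}}.\tag{2.1}$$

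Here $\Lambda\ne0$, $\lambda>0$, $\sigma>0$, and the $B_x$ are independent Brownian motions.

We call the network *abelian* if the neurons form a finite abelian group $G$ and $\Gamma(x)=x+\Omega$ for some $\Omega\subset G\setminus\{0\}$ with $|\Omega|=M$. The set $\Omega$ need not be symmetric. Cyclic groups give the circulant matrices, and products of two cyclic groups give the block circulant matrices with circulant blocks.

### 2.2 The initial conditions

Let $\xi\sim\mathcal N(0,\sigma^2/2)$ and $\bar S(v)=\mathbb E\,S(v+\xi)$. We fix a number $\mu$ such that

$$\mu=I+\Lambda\bar S(\mu),\qquad |\Lambda|\,\bar S'(\mu)<1.\tag{2.2}$$

The first condition says that $\mathcal N(\mu,\sigma^2/2)$ is stationary for the mean-field equation. The second is our stability hypothesis. The $V_x(0)$ are independent with this law, and independent of the Brownian motions.

Let $d\xi_x=-\xi_x\,dt+\sigma\,dB_x$ with $\xi_x(0)=V_x(0)-\mu$. These are independent stationary Ornstein–Uhlenbeck processes, and $\mu+\xi_x$ is the mean-field prediction for $V_x$. The error $u_x=V_x-\mu-\xi_x$ satisfies

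$$u_x'+u_x=\Lambda\,P\big[S(\mu+\xi+u)-\bar S(\mu)\big](x),\qquad u_x(0)=0.\tag{2.3}$$

In particular $|u_x|\le|\Lambda|$ and $|u_x'|\le2|\Lambda|$.

### 2.3 The lifetime

By (2.2) we can choose $0<\delta_0\le|\Lambda|(1-\bar S(\mu))/4$ so small that

$$\psi(z)=\sup_{|h|\le\delta_0}S'(\mu+z+h)\quad\text{satisfies}\quad\varrho:=|\Lambda|\,\mathbb E\,\psi(\xi)<1 .$$

We fix any $\delta\in(0,\delta_0]$ and define the *lifetime* of the mean-field description of neuron $x$ as

$$T_x=\inf\{t\ge0:|u_x(t)|\ge\delta\}.$$

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $\delta$, $\mu$ and the parameters in (2.1), but never on $N$, $M$ or the graph.

## 3 Reduction to a threshold growth process

### 3.1 Noisy neurons

**Lemma 3.1.** *Let $g$ be bounded and continuous with $\mathbb E\,g(\xi)=0$, and let $\beta>0$. There are $c,C$, depending also on $g$ and $\beta$, such that for every set $Y$ of at most $M$ neurons and every $T\ge0$,*

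$$\mathbb P\Big(\sup_{t\le T}\Big|\sum_{y\in Y}g(\xi_y(t))\Big|\ge\beta M\Big)\le C(1+T)e^{-cM}.$$

*Proof.* Choose $h>0$ such that the oscillation of $g(\xi_y)$ on $[0,h]$ has mean at most $\beta/4$. Consider an interval of length $h$. By Hoeffding's inequality, outside an event of probability $Ce^{-cM}$, the modulus of the sum at its left endpoint and the sum of the oscillations are both less than $\beta M/2$. Now cover $[0,T]$ by such intervals. ∎

Set $\beta=(1-\varrho)\delta/4$ and

$$g_1(z)=\Lambda\big(S(\mu+z)-\bar S(\mu)\big),\qquad g_2(z)=\delta|\Lambda|\big(\psi(z)-\mathbb E\,\psi(\xi)\big).$$

Choose $\varepsilon\in(0,1/2]$ with $\varepsilon\max\{|\Lambda|,2\|g_1\|_\infty,2\|g_2\|_\infty\}\le\beta$. Given a time horizon $T$, call $x$ *noisy* if $|P[g_i(\xi(t))](x)|>\beta$ for some $t\le T$ and some $i\in\{1,2\}$. Let $D$ be the set of noisy neurons.

For a set $A$ of neurons we define

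$$[A]_0=A,\qquad[A]_{l+1}=[A]_l\cup\{x:|\Gamma(x)\cap[A]_l|\ge\varepsilon M\}.\tag{3.1}$$

This process is known as threshold growth or bootstrap percolation [10, 11].

**Lemma 3.2.** *If $T_x\le T$, then $x\in[D]_{\lceil2T/\varepsilon\rceil}$.*

*Proof.* We show by induction that $T_x\le\min\{T,l\varepsilon/2\}$ implies $x\in[D]_l$. There is nothing to prove for $l=0$.

Let $x\notin D$ satisfy $T_x\le\min\{T,(l+1)\varepsilon/2\}$, and put $s=T_x-\varepsilon/2$. Since $|u_x'|\le2|\Lambda|$, we have $s>0$ and $|u_x(s)|\ge\delta-\beta$. Suppose that fewer than $\varepsilon M$ neurons $y\in\Gamma(x)$ have $T_y\le s$. Then on $[0,s]$ equation (2.3) gives

$$|u_x'+u_x|\le|P[g_1(\xi)](x)|+\delta|\Lambda|P[\psi(\xi)](x)+\varepsilon|\Lambda|\le\varrho\delta+3\beta=\delta-\beta.$$

Hence $|u_x(s)|\le(1-e^{-s})(\delta-\beta)$, a contradiction. So at least $\varepsilon M$ neurons of $\Gamma(x)$ have $T_y\le s$, and they lie in $[D]_l$ by induction. ∎

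If $N$ and $T$ are at most $e^{cM}$ with $c$ small, then $D$ is empty with high probability, on any graph. The problem is therefore to obtain bounds that are uniform in $N$.

### 3.2 Sparse seeds

Neurons with overlapping inputs tend to be noisy together. The next lemma removes this dependence. We write $\Gamma(\Xi)=\bigcup_{x\in\Xi}\Gamma(x)$.

**Lemma 3.3.** *There is a random set $\Xi$ of neurons such that $D\subset[\Gamma(\Xi)]_1$ and, for every fixed set $F$,*

$$\mathbb P(F\subset\Xi)\le p^{|F|},\qquad p=C(1+T)e^{-cM}.\tag{3.2}$$

*Proof.* Scan the neurons in a fixed order. Put $x$ in $\Xi$ if it is noisy and fewer than $\varepsilon M$ of its inputs are inputs of neurons already selected. A noisy neuron, selected or not, has at least $\varepsilon M$ inputs in $\Gamma(\Xi)$. This proves the inclusion.

For $x\in F$, let $Y_x$ be $\Gamma(x)$ with the inputs of the earlier elements of $F$ removed. These sets are deterministic and disjoint. If $F\subset\Xi$, then each $x\in F$ is noisy and $|\Gamma(x)\setminus Y_x|<\varepsilon M$. Consequently $|\sum_{y\in Y_x}g_i(\xi_y(t))|\ge\beta M/2$ for some $i$ and some $t\le T$. These events are independent for different $x$, and Lemma 3.1 bounds each of them. ∎

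We call the elements of $\Xi$ *seeds*.

## 4 Correlation structure of the network

We show that a lower bound on the lifetimes gives a correlation bound of order $1/M$.

**Proposition 4.1.** *If $\max_x\mathbb P(T_x\le T)\le C_1e^{-c_1M}$, then for all $x\ne y$,*

$$\sup_{t\le T}\big|\mathrm{Corr}(V_x(t),V_y(t))\big|\le C/M,$$

*where $C$ depends on $c_1,C_1$ but not on $T$.*

*Proof.* Fix $\varrho_1\in(\varrho,1)$. Choose $q\ge2$ so large that its conjugate exponent $q'$ satisfies $|\Lambda|\,\|\psi(\xi)\|_{q'}<\varrho_1$. By Hoeffding's inequality, at each fixed time,

$$|\Lambda|\big(P[\psi(\xi)^{q'}](x)\big)^{1/q'}\le\varrho_1$$

outside an event of probability $e^{-cM}$. For any random variables with $|w_y|\le2|\Lambda|$, Hölder's inequality for the average $P$ then gives

$$\big\|\Lambda P[\psi(\xi)|w|](x)\big\|_q\le\varrho_1\max_y\|w_y\|_q+Ce^{-cM}.$$

Suppose now that $w_x(0)=0$, $|w_x|\le2|\Lambda|$ and $|w_x'+w_x|\le|\Lambda|P[\psi(\xi)|w|](x)+f_x$ on $[0,T]$, for all $x$. Integrating against $e^{-(t-s)}$ and using $\varrho_1<1$, we obtain

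$$\sup_{x,\,t\le T}\|w_x(t)\|_q\le C\sup_{x,\,t\le T}\|f_x(t)\|_q+Ce^{-cM}.\tag{4.1}$$

Let $\chi_y$ be the indicator of $\{T_y\le T\}$. First take $w=u$ and $f_x=|P[g_1(\xi)](x)|+|\Lambda|P\chi(x)$. Then (4.1) gives $\|u_x(t)\|_2\le CM^{-1/2}$.

Next fix a neuron $z$, and let $\tilde u$ solve (2.3) with $\xi_z$ replaced by an independent copy. Define $\tilde\chi$ accordingly. For $w=u-\tilde u$ we can take $f_x=|\Lambda|/M+|\Lambda|P[\chi+\tilde\chi](x)$, so $\|u_x(t)-\tilde u_x(t)\|_2\le C/M$. Since $\tilde u$ is independent of $\xi_z$, this gives $|\mathrm{Cov}(\xi_z(t),u_x(t))|\le C/M$.

It follows that $\mathrm{Cov}(V_x(t),V_y(t))=\frac{\sigma^2}2\mathbf 1_{x=y}+O(1/M)$, which proves the claim. ∎

**Theorem 4.2.** *Assume (2.2). In every network of in-degree $M$, for all $x\neq y$,*

$$\mathbb P(T_x\le cM)\le Ce^{-cM},\qquad\sup_{t\le cM}\big|\mathrm{Corr}(V_x(t),V_y(t))\big|\le C/M.$$

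*Proof.* By Markov's inequality, $\max_x\mathbb P(x\in[D]_l)$ grows by a factor of at most $1+1/\varepsilon$ at each step. Lemmas 3.1 and 3.2 therefore give

$$\mathbb P(T_x\le T)\le C(1+T)e^{-cM}(1+1/\varepsilon)^{\lceil2T/\varepsilon\rceil}.$$

Take for $T$ a small multiple of $M$ and apply Proposition 4.1. ∎

## 5 Calculation of the lifetime for abelian networks

The main result of the article is the following.

**Theorem 5.1.** *Assume (2.2). There are $c,C>0$ such that in every abelian network of in-degree $M$, of any size, and for all $x\ne y$,*

$$\mathbb P\big(e^{cM}<T_x\le e^{CM}\big)\ge1-Ce^{-cM},\qquad\sup_{t\le e^{cM}}\big|\mathrm{Corr}(V_x(t),V_y(t))\big|\le\frac CM .$$

To prove it, we replace the exponential factor in the proof of Theorem 4.2 by a polynomial whose degree depends only on the threshold.

**Theorem 5.2.** *For every $\varepsilon\in(0,1/2]$ there is $a=a(\varepsilon)$ with the following property. Let $G$ be a finite abelian group, let $\Omega\subset G$ have $M\ge1$ elements, and let $\Gamma(x)=x+\Omega$ in (3.1). Let $\Xi\subset G$ be a random set with $\mathbb P(F\subset\Xi)\le p^{|F|}$ for all $F\subset G$. Then for every $x\in G$ and every integer $n\ge\max\{M,3\}$,*

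$$\mathbb P\big(x\in[\Xi+\Omega]_n\big)\le n^ap.$$

We shall cover the growing set by the effects of *defects* of levels $j=1,2,\dots$. A defect of level $j$ may spread freely along a set of dimension $e^{O(j^2)}$. Sustained spreading in the other directions creates a defect of level $j+1$, and this requires more than $2^{2^j}$ seeds. The cost thus grows much faster than the dimension.

Hierarchies of defects go back to Gács [12], and the counting in Section 5.4 follows the multiscale method of Fröhlich and Spencer [13]. Here the scales have to be extracted from the arbitrary set $\Omega$. Additive combinatorics was used for ordinary percolation on general abelian Cayley graphs in [14].

In Sections 5.1–5.4 and in the appendices, constants depend only on $\varepsilon$.

### 5.1 Sets of low dimension

We write $\ell X=X+\dots+X$ ($\ell$ terms) and $0X=\{0\}$. Let $\nu$ be the uniform probability measure on $\Omega$, and let $\nu_R$ be its restriction to $R$, without normalization. Thus $\nu(A-x)$ is the fraction of the inputs of $x$ that lie in $A$.

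A *$d$-set* is a set $X=-X$ containing $0$ such that $|\ell X|\le(\ell n)^d$ for all integers $\ell\ge1$. Three properties follow at once.

- The sum of a $d$-set and a $d'$-set is a $(d+d')$-set.
- If $X$ is a $d$-set and $s\ge0$ is an integer, then $n^sX$ is an $(s+1)d$-set.
- The set $\mathrm{Span}(\omega_1,\dots,\omega_r)=\{\sum_i\epsilon_i\omega_i:\epsilon_i\in\{-1,0,1\}\}$ is an $r$-set.

For a set $F\subset G$ of seeds, define

$$E_0=F+\Omega,\qquad E_1=\{x:\nu(E_0-x)\ge\varepsilon/4\},\qquad\Delta_1=\{x:\nu(E_1-x)\ge\varepsilon/4\}.$$

We write $\Delta_1(F)$, and so on, when the set of seeds matters. Put $k_0=1$ and $k_j=2^{2^j}$ for $j\ge1$. The next two lemmas are proved in Appendices A and B.

**Lemma 5.3.** *There is an integer $m_0=m_0(\varepsilon)\ge1$ such that the following holds with $m_j=16^jm_0$. If $j\ge1$ and $|F|\le k_j$, then $\Delta_1(F)$ is covered by at most $2^{m_j}$ translates of $m_j$-sets.*

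**Lemma 5.4.** *Let $R\subset\Omega$, $Z\subset G$ and $\theta\in(0,1)$. Let $m\ge1$ be an integer and $r=m+\lceil m/\theta\rceil$. Suppose that*

$$\nu_R\big(\mathrm{Span}(\omega_1,\dots,\omega_s)+Z-Z\big)\le\theta$$

*for all $0\le s\le r$ and all $\omega_1,\dots,\omega_s\in G$. Then $\nu_R^{*m}(Z)\le(2\theta)^m$.*

### 5.2 The structured directions

For $j\ge1$ set

$$\alpha_j=\frac{\varepsilon}{2^{j+1}m_j},\qquad\theta_j=\frac{\alpha_j^2}8,\qquad e_j=3m_j+\lceil m_j/\theta_j\rceil.$$

Then $\sum_jm_j\alpha_j=\varepsilon/2$ and $m_1+\dots+m_j\le2m_j$.

**Lemma 5.5.** *There are deterministic sets $\{0\}=W_0\subset W_1\subset\cdots$ such that $W_j$ is a $d_j$-set with $d_j\le e^{Cj^2}$. Moreover, with $R_j=\Omega\setminus W_j$, for every $j\geq1$, every $m_j$-set $H$ and every $z\in G$,*

$$\nu_{R_j}^{*m_j}\big(z+H+2m_jnW_j\big)\le(2\theta_j)^{m_j}.\tag{5.1}$$

*Proof.* Start from $W=W_{j-1}$. As long as some $e_j$-set $Y$ satisfies

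$$\nu\big((Y+4m_jnW)\setminus W\big)>\theta_j,$$

replace $W$ by the larger set $Y+4m_jnW$. Each replacement increases $\nu(W)$ by more than $\theta_j$, so the procedure stops after $s\le1/\theta_j$ steps. Call the result $W_j$. If $Y_1,\dots,Y_s$ are the sets used, then

$$W_j\subset(4m_jn)^s\,(W_{j-1}+Y_1+\dots+Y_s).$$

Since $4m_jn\le n^{3m_j}$, we can take $d_0=0$ and $d_j=(1+3m_j/\theta_j)(d_{j-1}+e_j/\theta_j)$. The numbers $m_j$, $1/\theta_j$ and $e_j$ are at most $e^{Cj}$, so $d_j\le e^{Cj^2}$.

For $Z=z+H+2m_jnW_j$ we have $Z-Z=2H+4m_jnW_j$. The sum of $2H$ and the span of at most $m_j+\lceil m_j/\theta_j\rceil$ elements is an $e_j$-set. The stopping rule thus gives the hypothesis of Lemma 5.4 for $R=R_j$, and (5.1) follows. ∎

### 5.3 Defects of high level need many seeds

Starting from $\Delta_1$, define recursively, for $j\ge1$ and $0\le i<m_j$,

$$\Delta_{j,0}=\Delta_j,\qquad\Delta_{j,i+1}=\{x:\nu_{R_j}(\Delta_{j,i}+nW_j-x)\ge\alpha_j\},\qquad\Delta_{j+1}=\Delta_{j,m_j}.\tag{5.2}$$

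The points of $\Delta_j$ are the defects of level $j$. All these sets increase with $F$, and they are empty when $F$ is empty.

**Lemma 5.6.** *For $0\le l\le n$, the set $[F+\Omega]_l$ is contained in*

$$U_l=E_0\cup E_1\cup\bigcup_{j\ge1}\ \bigcup_{0\le i<m_j}(\Delta_{j,i}+lW_j).$$

*Proof.* The case $l=0$ is clear. Since $U_l\subset U_{l+1}$, it suffices to show that $\nu(U_l-x)<\varepsilon$ whenever $l<n$ and $x\notin U_{l+1}$.

As $x\notin E_1\cup\Delta_1$, the sets $E_0$ and $E_1$ each contribute less than $\varepsilon/4$. Now fix $j$ and $i<m_j$. No $\omega\in W_j$ satisfies $x+\omega\in\Delta_{j,i}+lW_j$, because otherwise $x\in\Delta_{j,i}+(l+1)W_j$. The $\omega\in R_j$ with this property have mass less than $\alpha_j$, because $x\notin\Delta_{j,i+1}$. The total is less than $\varepsilon/2+\sum_jm_j\alpha_j=\varepsilon$. ∎

**Lemma 5.7.** *If $j\ge1$ and $\Delta_{j+1}(F)\ne\emptyset$, then $|F|>k_j$.*

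*Proof.* Since $G$ is abelian, (5.2) implies, for every level $h$, every $i<m_h$ and every $Z\subset G$,

$$y\in\Delta_{h,i+1}+Z\quad\Longrightarrow\quad\nu_{R_h}(\Delta_{h,i}+nW_h+Z-y)\ge\alpha_h.$$

Take $x\in\Delta_{j+1}$ and apply this implication repeatedly, starting with $Z=\{0\}$ and descending to $\Delta_1$. The accumulated set $Z$ is contained in $2m_jnW_j$. For $\kappa=\nu_{R_j}^{*m_j}*\dots*\nu_{R_1}^{*m_1}$ we obtain

$$\kappa(\Delta_1+2m_jnW_j-x)\ge\prod_{h\le j}\alpha_h^{m_h}\ge\alpha_j^{2m_j}.\tag{5.3}$$

The bound (5.1) is uniform in $z$, so it also holds for $\kappa$, whose other factors have mass at most $1$. If $|F|\le k_j$, Lemma 5.3 then bounds the left side of (5.3) by

$$2^{m_j}(2\theta_j)^{m_j}=2^{-m_j}\alpha_j^{2m_j},$$

a contradiction. ∎

### 5.4 Counting the configurations of seeds

Let $\bar\Omega=\Omega\cup(-\Omega)\cup\{0\}$, and define

$$Q_0=3\bar\Omega,\qquad Q_j'=m_j(\bar\Omega+nW_j),\qquad Q_j=Q_{j-1}+Q_j'.$$

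These sets are symmetric and contain $0$. Since $|\bar\Omega|\le n^2$ and $|nW_j|\le n^{2d_j}$, we have for $j\ge1$

$$|Q_j|\le n^{d_j'},\qquad d_j'=6+\sum_{i=1}^jm_i(2+2d_i)\le e^{Cj^2}.$$

Call a non-empty set $F$ *$j$-thick* if $|F\cap(y+2Q_i)|\ge k_i$ for all $y\in F$ and all $1\le i<j$. A $j$-thick set has at least $k_{j-1}$ elements.

**Lemma 5.8.** *If $x\in\Delta_j(\Xi)$, there is a $j$-thick set $F\subset\Xi\cap(x+Q_{j-1})$ with $x\in\Delta_j(F)$.*

*Proof.* For $j=1$ take $F=\Xi\cap(x+Q_0)$, since membership of $x$ in $\Delta_1$ depends only on these seeds.

Now let $x\in\Delta_{j+1}(\Xi)$. By (5.2), membership of $x$ in $\Delta_{j+1}$ depends only on $\Delta_j\cap(x+Q_j')$, and it does so monotonically. For each $y\in\Delta_j(\Xi)\cap(x+Q_j')$ take the set given by the induction hypothesis, and let $F$ be the union of these sets. Then $F$ is $j$-thick, $F\subset\Xi\cap(x+Q_j)$ and $x\in\Delta_{j+1}(F)$. Lemma 5.7 gives $|F|>k_j$. Since $F\subset y+2Q_j$ for every $y\in F$, the set $F$ is $(j+1)$-thick. ∎

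*Proof of Theorem 5.2.* We first count the $j$-thick sets $F\subset x+Q_j$ of size $k$. Put $F_0=F$ and $F_j=\{x\}$. For $1\le i<j$, choose a maximal $F_i\subset F$ such that the sets $y+2Q_i$, $y\in F_i$, are disjoint. Thickness gives $|F_i|\le k/k_i$ for $i<j$, and maximality gives $F\subset F_i+4Q_i$. Hence, for $1\le i\le j$,

$$F_{i-1}\subset F_i+4Q_i,\qquad\max\{|F_{i-1}|,|F_i|\}\le k/k_{i-1}.$$

For $q\ge1$, a set of size at most $sq$ has at most $q^s(1+1/q)^{sq}\le(eq)^s$ subsets of size at most $s$. Choosing $F_{j-1},\dots,F_0$ in turn, we see that the number of sets $F$ is at most

$$\prod_{i=1}^j\big(en^{4d_i'}\big)^{k/k_{i-1}}\le n^{a_0k},\qquad a_0=\sum_{i\ge1}\frac{1+4d_i'}{k_{i-1}}<\infty.$$

The number $a_0$ depends only on $\varepsilon$, and $a_0\ge6$.

Suppose that $x\in[\Xi+\Omega]_n$, and apply Lemma 5.6. If $x\in E_0\cup E_1$, then $\Xi$ meets $x+Q_0$. Otherwise $x\in\Delta_{j,i}+nW_j$ for some $j$ and some $i<m_j$. In that case $\Delta_j(\Xi)$ meets $x+Q_j'$, so by Lemma 5.8 the set $\Xi$ contains a $j$-thick subset of $x+Q_j$.

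If $n^{a_0}p\le1/2$, then, using $k_{j-1}\ge j$,

$$\mathbb P(x\in[\Xi+\Omega]_n)\le n^6p+\sum_{j\ge1}\sum_{k\ge k_{j-1}}(n^{a_0}p)^k\le5n^{a_0}p.$$

This proves the theorem with $a=a_0+2$. If $n^{a_0}p>1/2$, then $n^ap>1$ and there is nothing to prove. ∎

### 5.5 Proof of Theorem 5.1

*Lower bound.* Take $T=e^{\gamma M}$ and $n=\max\{M,3,\lceil2T/\varepsilon\rceil+1\}$. By Lemmas 3.2 and 3.3, the event $T_x\le T$ implies $x\in[\Xi+\Omega]_n$. With $c$ as in (3.2), Theorem 5.2 gives

$$\mathbb P(T_x\le T)\le n^ap\le Ce^{(a+1)\gamma M-cM}.$$

Choose $\gamma=c/(2a+2)$. The correlation bound then follows from Proposition 4.1.

*Upper bound.* This part holds on every graph. Choose $\zeta$ with $S(\mu+\zeta-|\Lambda|)\ge(1+\bar S(\mu))/2$. Let $A_i$ be the event that $\xi_y\ge\zeta$ throughout $[3i,3i+2]$ for all $y\in\Gamma(x)$. Its probability is $\pi_0^M$ for a constant $\pi_0>0$.

On $A_i$ we have $\mathrm{sgn}(\Lambda)(u_x'+u_x)\ge2\delta$ throughout this interval. This is incompatible with $|u_x|<\delta$ on the whole interval, so $T_x\le3i+2$.

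In every dimension, the Ornstein–Uhlenbeck semigroup contracts centered functions in $L^2$ by the factor $e^{-t}$. The Markov property therefore gives $|\mathrm{Cov}(\mathbf 1_{A_i},\mathbf 1_{A_l})|\le e^{-|i-l|}\pi_0^M$. By Chebyshev's inequality, the probability that none of the first $\lceil(e/\pi_0)^M\rceil$ events occurs is at most $3e^{-M}$. ∎

## 6 Failure of the mean-field theory in linear time

We now show that Theorem 5.1 is false for general Cayley graphs, and that the order of the time in Theorem 4.2 is optimal. Suppose that, besides (2.2),

$$\Lambda>0\quad\text{and}\quad I+\tfrac13\Lambda\bar S(h)>h\ \text{ for some }h>\mu.\tag{6.1}$$

This says that one third of the inputs is enough to sustain a higher level of activity. In this section the constants may also depend on $h$.

**Theorem 6.1.** *Assume (2.2) and (6.1). For every $M=3L$ there is a connected undirected Cayley graph of degree $M$, divided into blocks of $L$ neurons, with the following properties.*

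*(i) For every neuron $x$,*

$$\mathbb P\big(u_x(t)\ge h-\mu\ \text{ for all }t\in[CM,e^{cM}]\big)\ge1-Ce^{-cM}.$$

*(ii) Let $\lambda=\sigma=1$, $V_T=0$ and $I=-\Lambda/6$, with $\Lambda$ sufficiently large. Then (2.2) and (6.1) hold for some $\mu\in(I,I+1)$. For this $\mu$ and all sufficiently large $L$, there is a time $t_*\le CM$ such that any two neurons $x,y$ of the same block satisfy*

$$\mathrm{Corr}(V_x(t_*),V_y(t_*))\ge1-6912/\Lambda^2.$$

### 6.1 The connectivity matrix

We use the cube-connected cycles [15] of order $q\ge3$. The vertices are the pairs $(z,i)\in\mathbb Z_2^q\times\mathbb Z_q$. The vertex $(z,i)$ is adjacent to $(z,i\pm1)$ and to the pair obtained by flipping the $i$-th bit of $z$. This is a Cayley graph of degree $3$ of the wreath product $\mathbb Z_2\wr\mathbb Z_q$. Its diameter is at most $3q$, since all the bits can be corrected during one turn around the cycle.

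Replace every vertex $b$ by a block of $L$ neurons, and connect all pairs of neurons in adjacent blocks. The result is a Cayley graph of $(\mathbb Z_2\wr\mathbb Z_q)\times\mathbb Z_L$ of degree $3L$.

The neurons of a block $b$ have the same inputs, so $V_x=v_b+\xi_x$ for $x\in b$, where $v_b(0)=\mu$ and

$$v_b'=-v_b+I+\frac\Lambda3\sum_{b'\sim b}f_{b'},\qquad f_b=\frac1L\sum_{x\in b}S(v_b+\xi_x).\tag{6.2}$$

In particular $v_b\ge I$ at all times.

### 6.2 The stable state is invaded

Choose $\varphi\in(0,\bar S(h))$ and $s>0$ such that $I+(1-e^{-s})\Lambda\varphi/3\ge h$. By (6.2),

$$f_b\ge\varphi\text{ on }[t_0,t_1]\quad\Longrightarrow\quad v_{b'}\ge h\text{ on }[t_0+s,t_1]\ \text{ for all }b'\sim b.\tag{6.3}$$

Call $b$ *regular* if $L^{-1}\sum_{x\in b}S(h+\xi_x(t))\ge\varphi$ for all $t\le T$. In a regular block, $v_b\ge h$ implies $f_b\ge\varphi$ up to time $T$. By Lemma 3.1, a block is irregular with probability at most $C(1+T)e^{-cL}$.

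Choose $\zeta$ with $S(I+\zeta)\ge\varphi$. Call $b$ a *source* if $\xi_x\ge\zeta$ on $[0,2s]$ for all $x\in b$. Blocks are sources independently, with probability $\pi_1^L$ for a constant $\pi_1\in(0,1)$. We take

$$q=\lceil L\log_2(2/\pi_1)\rceil+1.$$

Fix a target block $o$. At least $2^q$ blocks are at distance $2$ or more from it. The probability that none of them is a source is at most $\exp(-2^q\pi_1^L)\le\exp(-2^L)$.

Let $b_0$ be the first of these sources in a fixed order. Let $b_0,b_1,\dots,b_d=o$ be a shortest path, chosen by a deterministic rule, so that $2\le d\le3q$. Given $b_0$, each other block is conditioned at most on not being a source, which has probability at least $1-\pi_1$. Hence $b_1,\dots,b_d$ are all regular, except with probability $Cq(1+T)e^{-cL}$.

Assume that they are regular and that $T\ge3qs$. Since $f_{b_0}\ge\varphi$ on $[0,2s]$, two applications of (6.3) give $v_{b_1}(2s)\ge h$ and $v_{b_2}(2s)\ge h$. These two blocks then sustain each other up to time $T$. Indeed, if both potentials are at least $h$ and one equals $h$, its derivative is at least $I+\Lambda\varphi/3-h>0$.

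Applying (6.3) along the path, we find $v_{b_i}\ge h$ on $[is,T]$ for $2\le i\le d$. Thus $v_o\ge h$ on $[3qs,T]$. Since $q=O(M)$, taking $T=e^{cM}$ with $c$ small proves (i).

### 6.3 Stochastic synchronization

Consider the parameters in (ii). We have $\bar S(v)\le e^{v+1/4}$, so for large $\Lambda$ the function $I+\Lambda\bar S(v)-v$ is positive at $I$ and negative at $I+1$. Let $\mu$ be a zero between them. Since $S'\le S$,

$$\Lambda\bar S'(\mu)\le\Lambda\bar S(\mu)=\mu-I<1,$$

which is (2.2). Condition (6.1) holds with $h=\Lambda/12$ as soon as $\bar S(\Lambda/12)>3/4$.

All neurons have the same law, so $\bar V(t)=\mathbb E\,V_x(t)$ satisfies

$$\bar V'=-\bar V+I+\Lambda\,\mathbb E\,S(V_x).$$

For $\Lambda>12$ we have $\bar V(0)<-\Lambda/12$. By (i) and the bound $v_b\ge I$, we have $\bar V(CM)>0$ for large $L$. Let $t_*\le CM$ be the first time at which $\bar V=-\Lambda/12$. Then $\bar V'(t_*)\ge0$, so $\mathbb E\,S(V_x(t_*))\ge1/12$.

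For large $\Lambda$ we have $S(-\Lambda/24)\le1/24$. Hence $\mathbb P(V_x(t_*)>-\Lambda/24)\ge1/24$, and

$$\mathrm{Var}\,V_x(t_*)\ge\Lambda^2/24^3.$$

If $x\ne y$ lie in the same block, then $V_x-V_y=\xi_x-\xi_y$ has variance $1$. Therefore

$$\mathrm{Corr}(V_x(t_*),V_y(t_*))=1-\frac1{2\,\mathrm{Var}\,V_x(t_*)}\ge1-\frac{6912}{\Lambda^2}.$$

This completes the proof of Theorem 6.1. ∎

## 7 Conclusion

At a stable state of the rate model, with equal weights and independent noises, the in-degree alone guarantees the mean-field theory for a time of order $M$, and in general for no longer. On abelian networks it guarantees a time exponential in $M$, whatever the size of the network.

The difference can be seen by replacing the cube-connected cycles in Section 6 with a circular ladder on the same number of vertices. The two networks have the same $N$, the same $M$, the same parameters and the same initial law, and in each of them all neurons are equivalent. In the second, all correlations stay $O(1/M)$ up to time $e^{cM}$. In the first, for the parameters of Theorem 6.1(ii), the neurons of each block are almost perfectly correlated at a time $O(M)$. Unlike the synchronization described in [1], this happens at a strictly stable state.

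We have determined only the order of $\log T_x$ on abelian networks. The exponent $a(\varepsilon)$ given by our proof is very large, and its best value is open.

## Appendix A. Proof of Lemma 5.3

Let $\mathcal E(X)$ be the number of solutions of $x_1+x_2=x_3+x_4$ in $X$. We use two known results on finite non-empty subsets $X$ of an abelian group. In both, $K\ge2$ and $C_0$ is an absolute constant.

**Balog–Szemerédi–Gowers theorem** [16, Section 2.5]. *If $\mathcal E(X)\ge|X|^3/K$, there is $X'\subset X$ with $|X'|\ge K^{-C_0}|X|$ and $|X'+X'|\le K^{C_0}|X'|$.*

**Sanders' theorem** [17, Proposition 2.4]. *If $|X+X|\le K|X|$, then $X$ is covered by at most $\exp(C_0\log^4K)$ translates of a set $Y=-Y$ containing $0$, with $|Y|\le K^{C_0}|X|$ and $|\ell Y|\le\ell^{C_0\log^4K}|Y|$ for all $\ell\ge1$.*

Put $k=k_j$, $\eta=\varepsilon^2/16$ and $K=16k^2/\eta^4$. We have $|E_0|\le kM$, and every $x\in\Delta_1$ satisfies $(\nu*\nu)(E_0-x)\ge\eta$.

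We first decompose $\Omega$. As long as the remaining part has $\mathcal E\ge M^3/K$, it has at least $M/K$ elements, and the first theorem lets us remove a piece $\Omega_i$ with

$$|\Omega_i|\ge MK^{-C_0-1},\qquad|\Omega_i+\Omega_i|\le K^{C_0}|\Omega_i|.$$

We obtain at most $K^{C_0+1}$ pieces and a remainder $\Omega'$ with $\mathcal E(\Omega')<M^3/K$.

Two applications of the Cauchy–Schwarz inequality, together with $\mathcal E(\Omega)\le M^3$, give

$$(\nu_{\Omega'}*\nu)(E_0-x)\le|E_0|^{1/2}\|\nu_{\Omega'}*\nu\|_2\le\frac{(kM)^{1/2}\big(\mathcal E(\Omega')\mathcal E(\Omega)\big)^{1/4}}{M^2}\le\frac{k^{1/2}}{K^{1/4}}=\frac\eta2 .$$

Set $g(y)=\nu(E_0-y)$, so that $\sum_yg(y)=|E_0|\le kM$. By the last estimate, for each $x\in\Delta_1$ there is a piece $\Omega_i$ with

$$\sum_{y\in x+\Omega_i}g(y)=M\,(\nu_{\Omega_i}*\nu)(E_0-x)\ge\frac{\eta M}{2K^{C_0+1}}.\tag{A.1}$$

Fix $i$. Following Ruzsa's covering argument, take a maximal family of points $x$ satisfying (A.1) for which the sets $x+\Omega_i$ are disjoint. It has at most $2kK^{C_0+1}/\eta\le K^{C_0+2}$ members. By maximality, all points satisfying (A.1) are covered by that many translates of $\Omega_i-\Omega_i$.

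Apply Sanders' theorem to $\Omega_i$, and call the resulting set $Y_i$. Then $\Omega_i-\Omega_i$ is covered by $\exp(O(\log^4K))$ translates of $2Y_i$. Since $n\ge\max\{M,3\}$,

$$|\ell(2Y_i)|\le(2\ell)^{O(\log^4K)}K^{O(1)}M\le(\ell n)^{O(\log^4K)}.$$

Altogether $\Delta_1$ is covered by $\exp(O(\log^4K))$ translates of $O(\log^4K)$-sets. Finally $\log K\le C2^j$, so the lemma holds for a sufficiently large $m_0$. ∎

## Appendix B. Proof of Lemma 5.4

The use of spans modulo $Z-Z$ comes from Chang's covering lemma (see [17, Lemma 5.2]).

Let $\omega_1,\dots,\omega_r$ be independent with law $\nu$. Call a set $J\subset\{1,\dots,r\}$ of size $m$ a *hit* if $\omega_i\in R$ for all $i\in J$ and $\sum_{i\in J}\omega_i\in Z$. The expected number of hits is $\binom rm\nu_R^{*m}(Z)$.

Call an index $i$ *dependent* if

$$\omega_i\in R\cap\big(\mathrm{Span}(\omega_1,\dots,\omega_{i-1})+Z-Z\big).$$

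Given the earlier samples, this has probability at most $\theta$. So any $s$ given indices are all dependent with probability at most $\theta^s$.

If $J\ne J'$ are hits, subtracting their sums shows that the largest index of their symmetric difference is dependent. A hit is therefore determined by the set of its dependent indices, which has at most $m$ elements. Taking expectations,

$$\binom rm\nu_R^{*m}(Z)\le\sum_{s=0}^m\binom rs\theta^s.$$

For $1\le s\le m$ we have $\binom r{s-1}/\binom rs\le m/(r-m)\le\theta$. Hence every term on the right is at most $\binom rm\theta^m$, and $\nu_R^{*m}(Z)\le(m+1)\theta^m\le(2\theta)^m$. ∎
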